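# Which Membership Function Should a Fuzzy Power Controller Use? Sharp Cost Asymptotics for Two Backlog Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fuzzy power controller of Vengerov, Bambos, and Berenji describes the backlog by two labels, SMALL and LARGE. We ask how their shape limits the cost that any tuning can reach. We study one transmitter with an unlimited buffer, Bernoulli arrivals, and independent interference with finitely many levels, none at the backoff threshold. For three classes of labels we find the leading term of the least excess cost as the price α of power grows. Its order is $\alpha^{1/3}(\ln\alpha)^{1/6}$ for trapezoidal labels and $\alpha^{1/3}(\ln\ln\alpha)^{1/3}$ for Gaussian and logistic ones. No label with a log-concave slope improves on the latter. A regular label with tail $x^{-\beta}$ attains the optimal order $\alpha^{1/3}$ exactly when $\beta\ge1$, and $\beta=1$ is the unique best exponent. One fixed hyperbolic label brings the excess cost asymptotically within 1.84% of that of the best stationary policy.**

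***Index Terms*—Fuzzy control, membership functions, power-delay tradeoff, wireless power control.**

## I. Introduction

DATA packets can wait, and a wireless transmitter can save energy by holding them until interference is low [2]. To do so it must keep packets in its buffer, since a good slot is wasted when there is nothing to send. The transmitter should therefore back off as its backlog approaches zero. An abrupt backoff wastes power, while a gradual one requires a long queue.

Vengerov, Bambos, and Berenji [1] represent the policy by six fuzzy rules, built from three interference labels and two backlog labels. They argue from the qualitative form of the optimal policy that these rules are expressive enough, and they tune the rule outputs by reinforcement learning. They do not analyze the shape of the labels, although it fixes the form of the backoff. We determine what that choice costs.

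The closest work concerns the two extremes of unrestricted control and threshold control. Berry and Gallager [3] showed that coming within $\epsilon$ of the minimum power requires delay of order $\epsilon^{-1/2}$. Neely [4] attained this order up to a logarithm by switching between two drifts. For priced queues, Kim and Randhawa [5] found a cube-root loss under dynamic control and came within a logarithmic factor of it using two prices. Qu and Varma [6] attain the optimal order for arrival control with a fully dynamic policy. The cube-root scale and the idea of a drift of order $1/b$ at small backlog $b$ belong to this literature. In fuzzy systems, Mitaim and Kosko [7] compared label shapes experimentally for function approximation.

We obtain matching upper and lower bounds, including constants, for the standard label shapes. The backoff turns out to be a magnified copy of the tail of SMALL. The magnified tails are powers, exponentials, and inverse powers, as in extreme value theory [8], and they lead to different costs. With the right tail, two labels remove the logarithmic loss altogether. We know of no earlier classification of this kind.

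Section II formulates the problem and Section III states the classification. Section IV reduces it to a continuous problem, which Section V solves. Section VI identifies the best tail and compares it with unrestricted policies. Sections VII and VIII discuss the results and conclude.

## II. Problem Formulation

We use the single-transmitter model of [1] with an unlimited buffer. In each slot the transmitter observes its backlog $b$ and the scaled interference $z=\delta I$. With power $p$, the head packet is delivered with probability $1-e^{-p/z}$. We make the following assumptions.

A1) After each transmission opportunity, a packet arrives independently with probability $\lambda\in(0,1)$.

A2) The values of $z$ are independent and identically distributed on a finite set of positive levels.

A3) The backoff threshold $\nu$, defined by $E(1-z/\nu)_+=\lambda$, is not one of these levels.

A *profile* is a function $p(z)\ge0$, and its success probability is $\mu(p)=E[1-e^{-p(z)/z}]$. A stationary policy uses a profile $p_b$ at backlog $b$, with $p_0=0$. If $\varphi$ is the stationary law of the backlog, the average cost is

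$$J=\sum_b\varphi_b\,(\alpha E[p_b(z)]+b).$$

We set $J=\infty$ if there is no stationary law.

The profile of least mean power with $\mu=\lambda$ is the hump $p^*(z)=z\,(\ln(\nu/z))_+$. The *excess cost* of a policy is $\mathcal E=J-\alpha E[p^*]$. Its natural scale is

$$N=\left(\frac{\alpha\nu^2v^2}{2\zeta}\right)^{1/3},\qquad v=\lambda(1-\lambda),\qquad \zeta=E[z\,1_{z<\nu}].\tag{1}$$

We write $h=1/N$ and $L=\ln N$. Limits are taken as $\alpha\to\infty$ with the channel and $\lambda$ fixed. The letters $c$ and $C$ denote positive constants that may change from line to line.

A *label* is an absolutely continuous nonincreasing function $S$ on the real line, with limits 1 and 0. Its *slope* is $\sigma=-S'$. Let $S((b-k)/w)$ be the normalized weight of SMALL. Under the product inference of [1], the rulebase has the form

$$r_b=r_{\rm L}+(r_{\rm S}-r_{\rm L})\,S\!\left(\frac{b-k}{w}\right),\qquad p_b=(r_b)_+,\quad b\ge1.\tag{2}$$

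The real functions $r_{\rm S}(z)$ and $r_{\rm L}(z)$ are determined by the rule outputs and the interference labels. With one crisp or triangular label per interference level they are arbitrary, so three levels require six rules.

Let $\mathcal E_S$ be the infimum of $\mathcal E$ over $r_{\rm S}$, $r_{\rm L}$, the location $k\in\mathbb R$, and the width $w>0$. A lower bound on $\mathcal E_S$ applies to every choice of interference labels and every tuning algorithm.

## III. Classification of Labels

We consider three classes.

- *Compact labels of degree $d\ge2$.* The slope is positive exactly on a bounded interval $(x_-,x_+)$, and $\sigma(x)\sim c(x_+-x)^{d-2}$ at $x_+$. On this interval $\sigma^{1/(d-2)}$ is concave, or $\sigma$ is constant if $d=2$.
- *Light-tailed labels.* The slope is log-concave and $S>0$ everywhere.
- *Power-tailed labels of exponent $\beta>0$.* Here $S=1$ on $(-\infty,0]$, and $\sigma$ is positive and continuous on $(0,\infty)$. Moreover, $\sigma(x)\sim cx^{\gamma}$ at 0 for some $\gamma>-1$, and $\sigma(x)\sim Cx^{-\beta-1}$ at infinity.

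Given a nondecreasing function $\chi$ on $(0,Y)$, with $Y\le\infty$, let $f$ be the probability density satisfying $f'=-\chi f$. Define

$$\mathcal I=\int\chi^2f,\qquad m=\int yf(y)\,dy,\qquad \mathcal C(\chi)=\mathcal I+m.\tag{3}$$

The two terms will represent excess power and backlog. For $\beta\ge1$ and $Y=\infty$, put

$$c_\beta=\inf_{\tau,K>0}\mathcal C(\tau-Ky^{-\beta})<\infty.$$

*Theorem 1:* Under A1–A3,

$$\frac{\mathcal E_S}{N}\sim\begin{cases}
3\,[d\,\Gamma(2-1/d)]^{1/3}(\ln N)^{1/(3d)},&\text{compact of degree }d,\\[2pt]
3\,(\ln\ln N)^{1/3},&\text{light-tailed},\\[2pt]
c_\beta,&\text{power-tailed, }\beta\ge1,\\[2pt]
3\left(\dfrac{1-\beta}{4}\ln\ln N\right)^{1/3},&\text{power-tailed, }\beta<1.
\end{cases}$$

The bound $\mathcal E_S\ge(3-o(1))N(\ln\ln N)^{1/3}$ holds uniformly over all labels with a log-concave slope, even if the label depends on $\alpha$.

The proof occupies the next two sections.

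## IV. Reduction to a Continuous Problem

Consider any stationary policy with finite cost, and write $\mu_b=\mu(p_b)$. Flow balance gives $\varphi_b\lambda(1-\mu_b)=\varphi_{b+1}(1-\lambda)\mu_{b+1}$. For $f_b=N\varphi_b\mu_b/\lambda$, it follows that

$$f_0=0,\qquad N\varphi_b=\lambda f_b+(1-\lambda)f_{b+1}.\tag{4}$$

Thus the weights $hf_b$ sum to 1, and their mean exceeds the mean backlog by $1-\lambda$. When $\mu_b>0$,

$$f_{b+1}=f_be^{-g_b},\qquad g_b=\ln\frac{\mu_b(1-\lambda)}{\lambda(1-\mu_b)}.\tag{5}$$

Define

$$\Delta(p)=\frac{2\zeta}{\nu^2v^2}\big\{E[p-p^*]-\nu(\mu(p)-\lambda)\big\},\qquad 
\xi(r)=\frac{E[(r-p^*)1_{z<\nu}]}{\nu v}.$$

Write $\Delta_b=\Delta(p_b)$. Since $\sum\varphi_b\mu_b=\lambda$,

$$\mathcal E=\sum_b\varphi_b(N^3\Delta_b+b).\tag{6}$$

A level $z<\nu$ contributes $z(t-1+e^{-t})$ to the expectation in braces, where $t=(p-p^*)/z$. A level $z>\nu$ contributes at least $p(1-\nu/z)$. Hence $\Delta\ge0$, and $\Delta_0$ is a positive constant. These expressions also give $\mu-\lambda=v\xi+O(\Delta)$. By the Cauchy–Schwarz inequality, as $\Delta\to0$,

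$$\xi^2\le(1+o(1))\Delta,\qquad g=\xi+O(\Delta).\tag{7}$$

The bound is attained by the profiles

$$p=p^*+\frac{\nu v}{\zeta}\,\xi\,z\,1_{z<\nu},\qquad\text{for which}\quad \Delta=\xi^2+O(|\xi|^3),\quad g=\xi+O(\xi^2).\tag{8}$$

Put $\theta=L^2/N$, and call $b$ *occupied* if $\max(f_b,f_{b+1})\ge\theta$.

*Lemma 1:* Suppose that $\mathcal E\le NL$. Then the sum of $\Delta_b$ over occupied states is $o(1)$. For large $N$ the state 0 is unoccupied, and $f_{b+1}\sim f_b\sim N\varphi_b$ uniformly over occupied states. The states with $f_b\le\sqrt\theta$ have total weight $o(1)$.

*Proof:* An occupied state has $N\varphi_b\ge v\theta$, so (6) bounds the sum by $1/(vL)$. The next assertions follow from (4), (5), and (7). The states $b>NL^2$ have weight $O(1/L)$ by Markov's inequality. The remaining states with $f_b\le\sqrt\theta$ have weight at most $L^2\sqrt\theta$. **Q.E.D.**

A *drift of $S$* is a function

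$$\chi(y)=\tau-A\,S(a(y-y^*)),\qquad A,a>0.\tag{9}$$

*Lemma 2:* If a rulebase (2) has $\mathcal E\le NL$, then some drift of $S$ on a finite interval $[0,Y]$ satisfies

$$\mathcal C(\chi)\le(1+o(1))\,\mathcal E/N,\qquad f(0),f(Y)\le3\theta.$$

The error is uniform in $S$.

*Proof:* The sequence $\xi_b=\xi(r_b)$ is monotone. At an occupied state $p_b$ is close to $p^*$, so no level $z<\nu$ is clipped and $\xi_b=\xi(p_b)$. By (5), (7), and Lemma 1, on a maximal run $[b_1,b_2]$ of occupied states,

$$\ln\frac{f_b}{f_{b_1}}=-\sum_{b_1\le j<b}\xi_j+o(1),\qquad b_1\le b\le b_2+1.\tag{10}$$

Maximality gives $f_{b_1},f_{b_2+1}<\theta$. If $f_b>\sqrt\theta$ somewhere in the run, then $\xi_j$ changes from negative to positive there. By monotonicity at most one run has this property. By Lemma 1 it exists and has weight $1-o(1)$.

For this run put $Y=(b_2-b_1)h$ and $\chi(y)=N\xi(r_{b_1+Ny})$, extending (2) to real $b$. This function has the form (9). It is monotone and $\max|\xi_j|=o(1)$ on the run, so its integrals differ from the sums in (10) by $o(1)$. Hence $f(y)\sim f_b$ uniformly when $|b_1+Ny-b|\le1$. This gives the endpoint bounds and $m\le(1+o(1))h\sum b\varphi_b$.

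Between states $b$ and $b+1$, the function $\chi^2$ is at most $N^2\xi_b^2$ if $\xi_b+\xi_{b+1}<0$, and at most $N^2\xi_{b+1}^2$ otherwise. Since $\xi_b+\xi_{b+1}$ is nondecreasing, no state is used twice. Therefore $\mathcal I\le(1+o(1))N^2\sum\varphi_b\Delta_b$, and (6) completes the proof. **Q.E.D.**

*Lemma 3:* Let $R=N^{1/10}$. Let $\chi$ be a drift of $S$ on $[0,\infty)$, or a uniform limit of such drifts. If $\sup|\chi|<R$, $\chi(R)>1/R$, and $Nf(0)\to0$, then

$$\mathcal E_S/N\le(1+o(1))\,\mathcal C(\chi)+o(1).$$

*Proof:* For fixed $N$, both $\mathcal C$ and $f(0)$ are continuous under uniform approximation. We may therefore assume (9). Use the profiles (8) with $\xi_b=h\chi(bh)$. They form a rulebase (2), and $g_b=h\chi(bh)+O(h^2R^2)$.

For $y\le R^3$ and $|y-bh|\le h$, we get $\sum_{1\le j<b}g_j=\int_0^y\chi+O(hR^5)$. Beyond $R$, both $f$ and $f_{\lceil Ny\rceil}$ decay at rate at least $1/(2R)$. Hence the range $y>R^3$ contributes $o(1)$ to all masses and costs, and $f_b\sim f(y)$ uniformly on the remaining range.

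The bound $|\chi|\le R$ implies $f\le R$. By monotonicity, replacing $\chi(y)^2$ with $\chi(bh)^2$ changes $\mathcal I$ by $O(hR^3)$. The empty state contributes $O(Nf(0))$ to $\mathcal E/N$. Now apply (6) and (8). **Q.E.D.**

## V. Proof of Theorem 1

For each lower bound we may assume that $\mathcal E/N$ is at most 1.1 times the claimed value, and take $\chi$ from Lemma 2. Its density is log-concave. Let $y_0$ be a mode and put $F=f(y_0)$. Since $f\le F$ and $f$ is nondecreasing on $[0,y_0]$,

$$m\ge\frac1{2F},\qquad m\ge\frac{y_0}2.\tag{11}$$

Define the *depth* $u(y)=\ln(F/f(y))$, so that $u'=\chi$. Both $u(0)$ and $u(Y)$ are at least $(1-o(1))L$, and $\chi(y_0)=0$. For $0<t\le u(0)$, let $y(t)<y_0$ be the point of depth $t$. The function $\omega(t)=-\chi(y(t))$ is nondecreasing. A change of variable and convexity give

$$\mathcal I\ge F\int_0^{u(0)}\omega(t)e^{-t}dt,\qquad |\chi(0)|\ge\frac{u(0)}{y_0}.\tag{12}$$

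### A. Compact and Light-Tailed Labels

Put $\kappa=d\,\Gamma(2-1/d)L^{1/d}$ for a compact label, and $\kappa=\ln L$ for a general log-concave slope. Let $W=\kappa^{1/3}$.

*Lower bound.* We have $\mathcal C\le4W$. We use the following case of the Prékopa and Borell–Brascamp–Lieb theorems [9]. Suppose that a nonnegative function $q$ is supported on an interval on which $q^{1/j}$ is concave. Then $(\int_y^{y_0}q)^{1/(j+1)}$ is concave in $y<y_0$ wherever it is positive. The case $j=0$ means that $q$ is constant on the interval. Likewise, the integral is log-concave if $q$ is.

Applying this twice to $\chi'$ shows that $u^{1/d}$, respectively $\ln u$, is concave where $y<y_0$ and $u>0$. Its tangent at $y(t)$, evaluated at 0, gives respectively

$$\omega(t)\ge\frac{d\,t^{1-1/d}(u(0)^{1/d}-t^{1/d})}{y(t)},\qquad 
\omega(t)\ge\frac{t\ln(u(0)/t)}{y(t)}.\tag{13}$$

Fix $0<\eta<1/4$ and put $y_1=y(\eta)$. Integrating (13) over $t\ge\eta$ in (12) yields

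$$\mathcal I\ge(1-\eta-o(1))\,F\kappa/y_1.\tag{14}$$

By (11) and (14), $y_1\le8W$ and $c\le WF\le C$. The mass to the left of $y_1$ is at most $F/\omega(\eta)=o(1)$.

We next show that

$$m\ge y_1+1/F-o(W).\tag{15}$$

Fix $\epsilon>0$ so small that $2\epsilon W\le1/(2F)$. At least a third of the mass lies beyond $y_1+1/(2F)$, so $\chi\le3F$ at that point. Since $u(y_1)=\eta$ and $u\ge0$, we have $\chi(y_1+\epsilon W)\ge-\eta/(\epsilon W)$. Also, $\chi(0)\le-cL/W$ by (12). Consequently there are points

$$0<y_2<y_1+\epsilon W<y_3<y_1+2\epsilon W$$

with $\chi'(y_2)\ge cL/W^2$ and $\chi'(y_3)\le C_\epsilon/W^2$.

By log-concavity, $\chi'$ decays beyond $y_3$ at rate at least $c(\ln L)/W$. Thus $W\chi$ is bounded and has oscillation $o(1)$ on $[y_3,\infty)$. Since $u(Y)\to\infty$, this also gives $(Y-y_1)/W\to\infty$.

As $\epsilon$ is arbitrary, every subsequential limit of $Wf(y_1+Ws)$ is exponential in $s>0$. These functions are bounded and have bounded first moments, so the limit has mass 1. Its rate therefore equals its height, which is at most $\lim WF$. Fatou's lemma gives (15).

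Adding (14) and (15) and using the arithmetic-geometric mean inequality, we get

$$\mathcal C\ge3(1-\eta)^{1/3}W-o(W).$$

Now let $\eta\to0$. For $\kappa=\ln L$ the argument used only log-concavity of $\sigma$, which proves the uniform assertion.

*Upper bound for compact labels.* Magnifying $S$ at $x_+$ shows that

$$\chi(y)=\frac1W-\frac{dT}{W^d}(W-y)_+^{d-1},\qquad T=L+\sqrt L,$$

is a uniform limit of drifts. Scale the density to equal 1 at $W$. Its total mass is then at least $W$, and its value at 0 is $e^{1-T}$. The substitution $W-y=WT^{-1/d}s$ shows that the integral of $\chi^2$ against it over $[0,W]$ is

$$(1+o(1))\frac{T^{1/d}}W\int_0^\infty d^2s^{2d-2}e^{-s^d}ds=(1+o(1))\frac\kappa W.$$

Hence $\mathcal I\le(1+o(1))W$, while $m\le2W$. Lemma 3 applies.

*Upper bound for light-tailed labels.* The function $S$ is log-concave, so $H=\sigma/S$ is nondecreasing. For every $n$ there is an interval on which $\ln S$ falls by $n$ while $H$ grows by a factor of at most $1+1/n$. Otherwise, successive intervals with this fall would have summable lengths, and $S$ would vanish at a finite point.

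If $x_n$ is the left end of this interval, then $S(x_n+s/H(x_n))/S(x_n)\to e^{-s}$ uniformly for $s\ge0$. We may therefore use

$$\chi(y)=1/W-2W^2e^{W^2(W-y)}.$$

The unnormalized density is $\exp(-(y-W)/W-2e^{W^2(W-y)})$. Its mass is $(1+o(1))W$, its value at 0 is $e^{1-2L}$, and $m\sim2W$. Substituting $t=2e^{W^2(W-y)}$ gives

$$\mathcal I\le W^{-2}+(1+o(1))W\,\Gamma(2+W^{-3}).$$

Lemma 3 again gives $\mathcal E_S/N\le(3+o(1))W$.

### B. Power Tails With $\beta\ge1$

For every power-tailed label, $\ln\sigma(e^s)$ is uniformly continuous. Thus

$$\sigma(tx)/\sigma(x)\to1\quad\text{as }t\to1,\text{ uniformly in }x>0.\tag{16}$$

*Lower bound.* Here $\mathcal C$ is bounded, and $\int((\sqrt f)')^2=\mathcal I/4$. Extend $f$ by zero beyond $Y$. Since $f(0),f(Y)\to0$ and $m$ is bounded, a subsequence converges locally uniformly to a continuous log-concave probability density $f_\infty$ with $f_\infty(0)=0$.

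Let $(y_-,y_+)$ be the interval where $f_\infty>0$. By convexity, the drifts are locally bounded there and converge almost everywhere to $\chi_\infty=-(\ln f_\infty)'$. Since $f_\infty(y_-)=0$, the function $\chi_\infty$ is unbounded at $y_-$.

Pass to a subsequence on which $a$ and $y^*$ in (9) have limits $a_\infty$ and $y^*_\infty$, possibly infinite. A drift is constant to the left of $y^*$, so $y^*_\infty\le y_-$. Divide $\chi'$ by its value at a fixed point of $(y_-,y_+)$. The quotient converges locally uniformly, and it follows that $\chi_\infty'$ is a multiple of

- the constant 1, if $y^*_\infty=-\infty$, by (16);
- $(y-y^*_\infty)^\gamma$, if $y^*_\infty$ is finite and $a_\infty=0$;
- $\sigma(a_\infty(y-y^*_\infty))$, if $y^*_\infty$ is finite and $0<a_\infty<\infty$;
- $(y-y^*_\infty)^{-\beta-1}$, if $y^*_\infty$ is finite and $a_\infty=\infty$.

Only the last case, with $y^*_\infty=y_-$, makes $\chi_\infty$ unbounded at $y_-$. Hence $\chi_\infty=\tau-K(y-y_-)^{-\beta}$ with $K>0$. Continuity of $f_\infty$ forces $y_+=\infty$, and integrability forces $\tau>0$. Fatou's lemma gives $\liminf\mathcal C\ge y_-+c_\beta\ge c_\beta$.

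*Upper bound.* Fix $\tau,K>0$. For $\beta=1$ take $K=3$, which suffices by the direct calculation (17) below. Use (9) with $A=L^2$ and $y^*=L^{-1/2}$, and choose $a$ so that $AS(a)=K$. Then $\chi(y^*+s)\to\tau-Ks^{-\beta}$ uniformly on $s\ge\eta$, for every $\eta>0$.

It remains to control $s<\eta$. There are constants $x_1,\eta_0>0$ such that, for large $N$,

$$-Cs^{-\beta}\le\chi(y^*+s)\le\tau-\tfrac34Ks^{-\beta}\le-2\beta/s,\qquad x_1/a\le s\le\eta_0.$$

On this range $f(y^*+s)\le Cs^{2\beta}$, so its part below $\eta$ contributes $O(\eta)$ to the mass and the cost. Further left we have $\chi^2f\le Af'$, so the contribution to $\mathcal I$ is $O(Aa^{-2\beta})=o(1)$. The mass there also vanishes.

Hence $\mathcal C(\chi)\to\mathcal C(\tau-Ky^{-\beta})$. Finally, $f(0)\le Ce^{-(A-\tau)y^*}=o(1/N)$, and Lemma 3 applies.

### C. Power Tails With $\beta<1$

*Lower bound.* We have $\mathcal C\le M=4(\ln L)^{1/3}$. Fix $0<\epsilon<1$ and put $T=(1-\epsilon)\ln L$. By (11) and (12),

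$$\omega(T)\le4M^2L^{1-\epsilon},\qquad|\chi(0)|\ge L/(3M).$$

Let $x_0>0$ and $x_T<x_0$ be the arguments of $S$ at $y_0$ and $y(T)$. Then

$$\frac{1-S(x_0)}{S(x_T)-S(x_0)}\ge\frac{|\chi(0)|}{\omega(T)}\to\infty.$$

The left side stays bounded if $x_T\le C$ and $x_T\le(1-c)x_0$. For $x_0\to0$ this follows from the power law at 0, and otherwise from positivity of $\sigma$. We may therefore pass to a subsequence on which $x_T\to\infty$ or $x_T/x_0\to1$. In either case $x_T>0$, and

$$\frac{\sigma(x)}{\sigma(x_0)}\le(1+o(1))\Big(\frac{x_0}x\Big)^{\beta+1}\le(1+o(1))\Big(\frac{x_0-x_T}{x-x_T}\Big)^{\beta+1},\qquad x_T<x\le x_0.$$

Put $D=y_0-y(T)$ and $G=\chi'(y_0)$. It follows that

$$T=\int_{y(T)}^{y_0}(y-y(T))\chi'(y)\,dy\le(1+o(1))\frac{GD^2}{1-\beta}.$$

In particular $G^{-1/2}=o(D)$, while $D\le y_0-y^*$. By (16), $\chi'\sim G$ within distance $O(G^{-1/2})$ of $y_0$. Log-concavity controls the tails, so $\sqrt G(y-y_0)$ has a standard normal limit under $f$. Hence $\mathcal I\ge(1-o(1))G$ and $m\ge(1-o(1))D$. Since $G+D\ge3(GD^2/4)^{1/3}$, letting $\epsilon\to0$ proves the bound.

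*Upper bound.* Now put

$$T=(1+\epsilon)\ln L,\qquad W=(2(1-\beta)T)^{1/3},\qquad\tau=\frac{(1-\beta)T}{\beta W}.$$

Use (9) with $A=L^{1+\epsilon/3}$, $y^*=L^{-\epsilon/4}$, and $AS(aW)=\tau$. In the variable $t=(y-y^*)/W$, the density is proportional to $e^{-\tau WV(t)}$. Here $V$ is convex, $V(1)=V'(1)=0$, and $V''(t)\to\beta t^{-\beta-1}$ locally uniformly for $t>0$.

Laplace's method gives $m\sim W$. For fixed $0<\eta<1$, it also shows that the range $t\ge\eta$ contributes $(1+o(1))\tau\beta/W\sim W/2$ to $\mathcal I$.

Since $\int_0^1(t^{-\beta}-1)dt=\beta/(1-\beta)$, a small enough $\eta$ has depth at least $(1+\epsilon/2)\ln L$. Using $\chi^2f\le Af'$ and $F=O(\sqrt T)$, the range $t<\eta$ contributes at most $AFL^{-1-\epsilon/2}=o(1)$. Finally, $Ay^*/L\to\infty$ gives $Nf(0)\to0$.

Lemma 3 yields $\mathcal E_S/N\le(3/2+o(1))W$. Letting $\epsilon\to0$ completes the proof of Theorem 1. **Q.E.D.**

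## VI. The Hyperbolic Rulebase

Theorem 1 leaves the exponents $\beta\ge1$ as candidates. The best one lies at the boundary of this range.

*Theorem 2:* For $\beta\ge1$,

$$c_\beta\ge3(\beta+1/\beta)^{1/3},$$

with equality at $\beta=1$. In particular, $c_\beta>c_1=3\cdot2^{1/3}$ for all $\beta>1$.

*Proof:* The minimum of $\mathcal I+m$ over dilations of a density is $3(\mathcal Im^2/4)^{1/3}$. Our family is closed under dilations, so it suffices to bound $\mathcal Im^2$ when $\tau=1$.

For $\beta=1$ the density is proportional to $y^Ke^{-y}$. If $K\le1$, then $\mathcal I=\infty$. Otherwise,

$$\mathcal Im^2=\frac{(K+1)^2}{K-1}\ge8,\quad\text{with equality at }K=3.\tag{17}$$

For $\beta>1$, write $M_j=\int y^jf$. Integration by parts gives

$$KM_{-\beta}=1,\qquad m=1+KM_{1-\beta},\qquad\mathcal I=\beta KM_{-\beta-1}.$$

Let $\tilde E$ be expectation under the density proportional to $y^{-\beta-1}f$, and let $\rho$ and $s^2$ be its mean and variance. The identities become

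$$\mathcal I=\beta/\rho,\qquad m=1+\rho+s^2/\rho.$$

The function $t(y)=y+\beta-Ky^{1-\beta}$ satisfies $\tilde E[tq]=\tilde E[yq']$ for every linear combination $q$ of powers of $y$. Taking $q=1$, $y$, and $t$ gives

$$\tilde Et=0,\qquad\tilde E[ty]=\rho,\qquad\tilde Et^2=\beta(\rho+\beta-1).$$

By the Cauchy–Schwarz inequality,

$$\frac{s^2}\rho\ge\frac{\rho}{\beta(\rho+\beta-1)}\ge\frac{\min(1,\rho)}{\beta^2}.$$

Whether $\rho\ge1$ or $\rho<1$, the arithmetic-geometric mean inequality now gives $m^2\ge4\rho(1+\beta^{-2})$. Hence $\mathcal Im^2\ge4(\beta+1/\beta)$. **Q.E.D.**

The algorithm of [1] tunes only the rule outputs. The next result shows that $c_1$ can be reached with the labels held fixed. Let $a_1=-2.3381\ldots$ be the first zero of the Airy function.

*Theorem 3:* Assume A1–A3. Fix a sufficiently large $w$, independent of $\alpha$, and use

$$\text{SMALL}(b)=\frac w{b+w},\qquad\text{LARGE}(b)=\frac b{b+w}.$$

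For large $\alpha$, nonnegative rule outputs produce the policy

$$p_b(z)=z\left[\ln\frac\nu z+\frac{\nu v}\zeta\left(\frac{4^{1/3}}N-\frac3{b+w}\right)\right]1_{z<\nu},\qquad b\ge1,\tag{18}$$

which has $\mathcal E\sim3\cdot2^{1/3}N$. Every stationary policy has $\mathcal E\ge(4^{1/3}|a_1|-o(1))N$. The ratio of the two constants is less than 1.0184.

*Proof:* Policy (18) is (8) with $\xi_b=h\tau-3/(b+w)$ and $\tau=4^{1/3}$. Its two output profiles correspond to $\xi=h\tau-3/w$ and $\xi=h\tau$, and they are nonnegative for large $w$. By (5) and (8),

$$f_b=f_1(b+w)^3e^{-\tau bh+\epsilon_b},\qquad|\epsilon_{b+1}-\epsilon_b|\le C(h^2+b^{-2}).$$

Therefore $f_{\lceil Ny\rceil}\to\tau^4y^3e^{-\tau y}/6$, and $f_b\le C(h(b+w))^3e^{-\tau bh/2}$. Also, $N^2\Delta_b\le C(1+(h(b+w))^{-2})$. The empty state contributes $O(N^{-2})$ to $\mathcal E/N$. Dominated convergence in (6) gives

$$\mathcal E/N\to\tau^2/2+4/\tau=3\cdot2^{1/3}.$$

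For the comparison, consider any stationary policy with $\mathcal E\le4N$. Let $\psi$ interpolate linearly the values $\psi_b=(\sqrt{f_b}-\sqrt\theta)_+$ at the points $bh$. If $b$ is unoccupied, then $\psi_b=\psi_{b+1}=0$. If it is occupied, (5), (7), and Lemma 1 give

$$4(\psi_{b+1}-\psi_b)^2\le(1+o(1))N\varphi_b\Delta_b.$$

Convexity of the square gives $\int y\psi^2\le h^2\sum bf_b$. Hence

$$\int(4\psi'^2+y\psi^2)\le(1+o(1))\mathcal E/N+h.$$

By Lemma 1, $\int\psi^2=h\sum\psi_b^2-(h^2/6)\int\psi'^2\to1$. Since $\psi(0)=0$ and the least Dirichlet eigenvalue of $-4\,d^2/dy^2+y$ on the half-line is $4^{1/3}|a_1|$, the bound follows. **Q.E.D.**

The last step is the classical variational problem for a linear potential and serves only as a benchmark. The use of gamma densities as trial states for that problem goes back to Fang and Howard [10].

## VII. Results and Discussion

Table I applies Theorems 1 and 2 to familiar labels. The Gaussian and bell labels are taken to equal 1 for $x\le0$. The logistic label also results from normalizing two Gaussian labels of equal width.

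**TABLE I. Least Excess Cost With Two Backlog Labels**

| Label SMALL | Leading term of $\mathcal E_S/N$ |
|---|---|
| Trapezoidal | $3(\pi\ln N)^{1/6}$ |
| Quadratic Z-spline or raised cosine | $3(3\Gamma(5/3))^{1/3}(\ln N)^{1/9}$ |
| Gaussian or logistic | $3(\ln\ln N)^{1/3}$ |
| Bell $1/(1+x^\beta)$, $\beta>1$ | $c_\beta\ge3(\beta+1/\beta)^{1/3}$ |
| Hyperbolic $1/(1+x)$ | $3\cdot2^{1/3}\approx3.780$ |
| Bell $1/(1+x^\beta)$, $\beta<1$ | $3((1-\beta)(\ln\ln N)/4)^{1/3}$ |
| Lower bound for all stationary policies | $4^{1/3}\lvert a_1\rvert\approx3.712$ |

The proofs explain the ordering. The backlog density must fall by a factor of about $N$ before the buffer empties. To do this at bounded cost on the scale $N$, the limiting drift needs a nonintegrable singularity. A log-concave slope cannot produce one, and for $\beta<1$ the singularity $y^{-\beta}$ is integrable. The hyperbola is the mildest power singularity that works.

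The results concern expensive power, an unlimited buffer, and nonresponsive interference. The logarithmic factors grow slowly, so the table does not rank labels in the experiments of [1], where $\alpha=1$ and the buffer holds 20 packets. The hyperbolic tail is optimal within our three classes, and labels with oscillating tails are not covered. The theorems describe the best policy a rulebase can represent, without asserting that a particular learning algorithm finds it.

## VIII. Conclusion

We determined the leading term of the least excess cost of a fuzzy transmitter with two backlog labels, for three classes of labels and a growing price of power. Under A1–A3, every label with a log-concave slope loses an unbounded factor in excess cost, however the rulebase is tuned. Power-tailed labels avoid this loss exactly when their exponent is at least 1, and exponent 1 is best. On a channel with three interference levels, six rules with the fixed labels $w/(b+w)$ and $b/(b+w)$ come asymptotically within 1.84% of the least excess cost of any stationary policy.
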